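\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{exform}{Example}
\newcommand{\ProofEnd}{\hfill\mbox{$\Box$}\vspace{8pt}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ccP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{\bf Sharp Limits of Distributionally Robust Ensembling of Sparse Rulesets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small ensembles of rulesets can be trained by repeatedly solving an integer program for one ruleset, with data weights taken from a Kullback--Leibler ball around the empirical distribution. We determine how much any method of this kind can gain. Suppose that each ruleset has weighted error at most $\beta<1/2$. There is a critical radius, equal to $\log\frac1{1-2\beta}$. Below it, the best error that $T$ rounds can guarantee tends to an explicit positive floor, and exceeds that floor by $\exp(-(1+o(1))\sqrt{2JT})$ for an explicit constant $J$. At the critical radius the error has order $1/(\sqrt T\log T)$. Above it the error decays exponentially, and we find it up to a constant factor. The floor persists when the integer program is solved exactly and a sparse ensemble classifies every point correctly.
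\end{abstract}

\section{Introduction}

A classifier made of a few short rules can be read and checked by the people who rely on it. Integer programming (IP) gives direct control over the size of such a \emph{ruleset}, that is, a disjunction of conjunctions of binary features \citep{dgw18}. \citet{dggs23} combine several small rulesets into a convex ensemble and regularize it by distributionally robust optimization (DRO). For a dataset $(x_n,y_n)$, $n\in[N]$, their ambiguity set is the Kullback--Leibler (KL) ball
\begin{equation}\label{ball}
\ccP(\rho):=\Big\{P\ge0\;\Big|\;\sum_nP_n=1,\quad-\frac1N\sum_n\log(NP_n)\le\rho\Big\}
\end{equation}
around the equal-weight probability mass function (pmf) $P^0$. They show that a radius of order $1/N$, with a constant depending on the complexity budget, gives an asymptotic confidence bound on the optimal loss.

The same ball drives their Sparse Ensembling Algorithm. Its Step~1 solves an IP, approximately, for a ruleset $h_t$ with small error under the current pmf. Its Step~3 fits a sparse ensemble to the rulesets found so far. Its Step~5 moves to the pmf in $\ccP(\rho)$ that is worst for their average. The algorithm does well in their experiments, but comes with no guarantee. If Step~1 always achieves weighted error at most $\beta<1/2$, how far below $\beta$ can the error of the ensemble be driven, and with how many rulesets?

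We code labels and predictions by $\pm1$, and call $a_t:=(y_nh_t(x_n))_{n\in[N]}$ the \emph{margin vector} of $h_t$. The following example shows that Step~5, as it stands, guarantees no gain.

\begin{exform}\label{ex:stall}
\emph{Worst-Case Reweighting Can Stall.} Fix $\rho>0$, a rational $\beta$ and a number of rounds $T$. Let $B,B'$ be disjoint sets of $\beta N$ points, each with balanced labels, and let $n_1,n_2,\ldots$ be distinct points of $B$. Suppose that $h_1$ errs exactly on $B$, $h_{2i}$ on $B'\cup\{n_i\}$, and $h_{2i+1}$ on $B\setminus\{n_i\}$.

The loss defined by \citet{dggs23} is the negative part of the average margin. After an odd round it is constant and positive on $B$ and zero elsewhere. Step~5 then gives $B$ a total weight $p^\ast>\beta$ that does not depend on $N$, and the next ruleset has weighted error $\beta\frac{1-p^\ast}{1-\beta}+O(1/N)<\beta$ for large $N$. After round $2i$ the loss is positive only at $n_i$. All other weights are then below $1/N$, and the next ruleset again has weighted error below $\beta$. Yet, apart from the $n_i$, a point of $B$ and a point of $B'$ with opposite labels receive the same predictions in every round. Every ensemble therefore has error at least $\beta-T/N$. \ProofEnd
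\end{exform}

We accordingly allow any rule for choosing the pmfs within $\ccP(\rho)$ and any rule for fitting the ensemble. Without the constraint~\eqref{ball} this is boosting, whose optimal error for a given number of rounds was found by \citet{freund95}; see also \citet{schapire01}. Later lower bounds restrict the way rules are aggregated \citep{alon21} or the adaptivity of the weights \citep{karbasi24}. \citet{blanchet19} relate boosting to DRO objectives.

The closest earlier work is on smooth boosting, which caps each weight \citep{servedio03,gavinsky03}. The sharp form, due to \citet{holenstein05}, of the hard-core lemma of \citet{impagliazzo95} obtains error $s/2$ from rules that have positive correlation with the label under all weights capped at $1/(sN)$. The bound on the number of rules grows as the inverse square of that correlation \citep{barak09}. Such algorithms can be run inside~\eqref{ball} by mixing their weights with flatter ones, and they then approach the floor identified below. Their bounds give only a polynomial rate, because the usable correlation vanishes at the floor. We know of no earlier optimal rates for the ball~\eqref{ball}.

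\subsection{Our Contributions.}

Theorem~\ref{thm:main} in Section~\ref{sec:limits} gives, for every radius, the asymptotics of the smallest error that can be guaranteed with $T$ rulesets. Zero error can be approached if and only if $\rho\ge\log\frac1{1-2\beta}$. In particular, a radius of order $1/N$ guarantees only a vanishing gain over a single ruleset, however Steps~3 and~5 are redesigned.

The rate below the critical radius is our main finding. It is neither polynomial nor exponential in $T$, but exponential in $\sqrt T$, and we determine the constant in the exponent. The reason is a detection delay. Step~1 can slowly turn hard points into easy ones, and a change affecting a fraction $x$ of the points goes unnoticed for about $\log(1/x)$ rounds.

Theorem~\ref{thm:exact} in Section~\ref{sec:exact} shows that the floor is not caused by solving Step~1 approximately. For instance, at the radius $0.05$ used in the experiments of \citet{dggs23}, there are distributions on which the majority of three features is always right, while every method of this kind has test error above $25\%$. Section~\ref{sec:algo} gives the algorithms that attain the bounds of Theorem~\ref{thm:main}. All of these are worst-case statements, and do not conflict with gains observed on particular datasets.

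\textbf{Notation.} We write $\ex_0$ for the average over $[N]$, and apply functions to vectors coordinatewise. A pmf $P$ is identified with its density $p=NP$, so that~\eqref{ball} reads $-\ex_0\log p\le\rho$. The binary entropy is $H$, the binary KL divergence is $\kl(s,q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q}$, and $z_+=\max\{z,0\}$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $\beta$, $\rho$ and other fixed parameters, but never on $N$ or $T$.

\section{Limits of Distributionally Robust Reweighting}\label{sec:limits}

We first fix the model and state the main result. Lemma~\ref{lem:adv} then converts a random sequence of signs into a strategy for Step~1, and we obtain the three lower bounds by choosing three such sequences.

\begin{assumption}\label{asm:weak}
Given a pmf $P\in\ccP(\rho)$, called a \emph{query}, Step~1 returns a ruleset whose $P$-weighted error is at most $\beta\in(0,1/2)$. Equivalently, its margin vector satisfies $\ex_0[pa]\ge\theta:=1-2\beta$.
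\end{assumption}

A \emph{$\rho$-method} makes at most $T$ queries. Each may depend on the labels and on the predictions of the earlier rulesets on the dataset. The method then outputs a convex combination of the returned rulesets, compared with a threshold of its choice. (Choosing the threshold amounts to adding a constant ruleset to the ensemble.) The Sparse Ensembling Algorithm is a $\rho$-method. A procedure that searches the features other than through Step~1 is not.

Let $L_T(\rho)$ be the supremum, over $N$ and the labels, of the least training error that a $\rho$-method can guarantee against all answers satisfying Assumption~\ref{asm:weak}. Any sequence of sign vectors can arise from rulesets, since $h_t$ may be the $t$-th feature.

Put $\rho_c:=\log(1/\theta)$. For $\rho\ge\rho_c$ define
\[
g:=\frac{\theta-e^{-\rho}}{1-e^{-\rho}}\in[0,\theta).
\]
For $0<\rho<\rho_c$ let $\epsilon\in(0,2\beta)$ be the unique solution of $\kl(\epsilon,2\beta)=\rho$, and define
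\[
\lambda:=\frac{\theta\epsilon}{1-\theta-\epsilon},\qquad b:=\lambda\log\Big(1+\frac1\lambda\Big)\in(0,1),\qquad J:=\int_0^bY^{-1}(y)\,dy,
\]
where $Y(r):=r^{-1}\log\cosh r$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Direct substitution gives
\begin{equation}\label{ident}
\frac{\lambda}{\theta+\lambda}=\frac{\epsilon}{1-\theta},\qquad
\frac{1+\lambda}{\theta+\lambda}=\frac{1-\epsilon}{\theta},\qquad
\rho+\log(\theta+\lambda)=\epsilon\log\lambda+(1-\epsilon)\log(1+\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1/2)$ and $\rho>0$. As $T\to\infty$,
\begin{itemize}
\item[(i)] if $\rho<\rho_c$, then $L_T(\rho)=\epsilon/2+\exp\big(-(1+o(1))\sqrt{2JT}\big)$;
\item[(ii)] if $\rho=\rho_c$, then $L_T(\rho)=\Theta\big(1/(\sqrt T\log T)\big)$;
\item[(iii)] if $\rho>\rho_c$, then $L_T(\rho)=\Theta\big((1-g^2)^{T/2}/\sqrt T\big)$.
\end{itemize}
The lower bounds hold even if the output may be an arbitrary function of the $T$ predictions.
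\end{theorem}

A Taylor expansion of $\kl$ shows that the guaranteed gain $\beta-\epsilon/2$ is asymptotic to $\sqrt{\beta(1-2\beta)\rho}$ as $\rho\to0$. The next lemma adapts the lower bound argument of \citet{freund95} to the ball~\eqref{ball}.

\begin{lemma}\label{lem:adv}
Let $(A_1,\ldots,A_T)\in\{\pm1\}^T$ have law $\pi$. Suppose that for each $t$ there are a number $\lambda_t>-\theta$ and a $\sigma$-field $\cF_t$, for which $A_1,\ldots,A_{t-1}$ are measurable, such that $m_t:=\ex[A_t\mid\cF_t]$ satisfies $m_t+\lambda_t>0$ and
\begin{equation}\label{cert}
\ex\log(m_t+\lambda_t)>\rho+\log(\theta+\lambda_t).
\end{equation}
Then $L_T(\rho)\ge\frac12\sum_a\min\{\pi(a),\pi(-a)\}$, even for arbitrary functions of the predictions.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:adv}.}
By Jensen's inequality we may assume that $\cF_t$ is generated by $A_1,\ldots,A_{t-1}$, so that $m_t$ is a function of this history. Take $N$ large and even, with balanced labels. In round $t$, group the points into cells by their label and their history of margins. In a cell of size $k$, let $h_t$ be correct on the $\lceil k(1+m_t)/2\rceil$ points of largest query weight and wrong on the others.

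Whatever the queries, a cell has size $N/2$ times the probability of its history, up to an error of at most $T$. Histories of probability zero do not occur. Evaluate $m_t$ at the history of each point. Our choice of correct points gives $\ex_0[pa_t]\ge\ex_0[pm_t]$, and for large $N$,
\[
\ex_0[p(m_t+\lambda_t)]\ge\exp\big(\ex_0\log p+\ex_0\log(m_t+\lambda_t)\big)>\theta+\lambda_t
\]
by~\eqref{cert}. Thus Assumption~\ref{asm:weak} holds. Finally, points with label $+1$ and history $a$ receive the same predictions as points with label $-1$ and history $-a$. One of these two cells is misclassified. Sum over $a$ and let $N\to\infty$. \ProofEnd

In the first construction, a point either stays hard forever or is eventually released and predicted correctly. Before its release it carries a bias that the method cannot yet detect. The delay is the logarithmic one familiar from change-point detection \citep{lorden71}.
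\vspace{8pt}

\noindent\textbf{Proof of the Lower Bound in Theorem~\ref{thm:main}(i).}
Take $\lambda_t=\lambda$ and put $\psi(m):=\lambda\log(1+m/\lambda)$, so that $\psi(0)=0$, $\psi'(0)=1$ and $\psi(1)=b$. By~\eqref{ident}, condition~\eqref{cert} becomes
\begin{equation}\label{cert2}
\ex\,\psi(m_t)>b(1-\epsilon).
\end{equation}
The KL divergence of a sign with mean $\tanh r$ from a fair sign is $K(r):=r\tanh r-\log\cosh r=r^2Y'(r)$, an increasing function of $r>0$. Fix $\alpha$ with $Y(\alpha)>b$, put
\[
J_\alpha:=\int_0^\alpha\frac{K(r)}r\,dr=\int_0^{Y(\alpha)}Y^{-1}(y)\,dy,
\]
and fix $\gamma>\sqrt{2J_\alpha}$ and $\gamma'\in(2J_\alpha/\gamma,\gamma)$. Write $\nu_j:=e^{-\gamma\sqrt j}$ and $\omega_j:=\gamma/(2\sqrt j)$.

The release time $\sigma$ equals $\infty$ with probability $\epsilon$, equals $j$ with probability $\nu_j$ for each $j\ge j_0$, and equals $0$ otherwise. Here $j_0$ is large enough for this to define a distribution. Given $\sigma$, the signs $A_1,A_2,\ldots$ are independent. They are fair if $\sigma=\infty$. If $\sigma=j$, then $A_t=1$ for $t\ge j$, while for $t<j$ the mean of $A_t$ is $\tanh r_{j,t}$, with $r_{j,t}:=\alpha e^{-\omega_j(j-t)}$.

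We verify~\eqref{cert2} as $t\to\infty$. Put $\bar\nu:=\sum_{j>t}\nu_j\sim\nu_t/\omega_t$, and let $W$ be the set of integers in $(t,t+t^{2/3}]$. Uniformly for $j\in W$, both $\nu_j/\nu_t$ and $r_{j,t}/\alpha$ are asymptotic to $e^{-\omega_t(j-t)}$. Hence
\begin{equation}\label{riemann}
\sum_{j\in W}\nu_j\tanh r_{j,t}\sim\frac{\nu_t}{\omega_t}\int_0^1\tanh(\alpha u)\,du\sim Y(\alpha)\,\bar\nu.
\end{equation}
Let $\Lambda_j$ be the likelihood ratio of $(A_1,\ldots,A_{t-1})$ under $\sigma=j$ against $\sigma=\infty$. Given $\sigma=j\in W$, the variable $\log\Lambda_j$ has variance at most $\sum_{i<t}r_{j,i}^2=O(\sqrt t)$ and mean
\[
\sum_{i<t}K(r_{j,i})\le\int_0^\infty K(\alpha e^{-\omega_ju})\,du=\frac{2J_\alpha}{\gamma}\sqrt j.
\]
By Chebyshev's inequality, the event $G:=\{\sigma\in W,\ \Lambda_\sigma\le e^{\gamma'\sqrt t}\}$ satisfies $\pr(G\mid\sigma=j)\to1$ uniformly on $W$.

Let $\cF_t$ be generated by $A_1,\ldots,A_{t-1}$ and the two events $\{\sigma\le t\}$ and $G\cup\{\sigma=\infty\}$. Then $m_t\ge0$ everywhere, and $m_t=1$ on the first event. On the second, Bayes' rule gives $m_t\le\pr(G\mid\cF_t)\le\bar\nu e^{\gamma'\sqrt t}/\epsilon\to0$, so $\psi(m_t)\ge(1-o(1))m_t$ there. Using~\eqref{riemann},
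\[
\ex\,\psi(m_t)\ge b(1-\epsilon-\bar\nu)+(1-o(1))\,\ex[A_t;G]=b(1-\epsilon)+\big(Y(\alpha)-b-o(1)\big)\bar\nu.
\]
So~\eqref{cert2} holds for all $t$ above some $t_0$, and Lemma~\ref{lem:adv} applies to $(A_{t_0+1},\ldots,A_{t_0+T})$.

For $j=\lceil T+T^{2/3}\rceil$, all the $r_{j,t}$ with $t\le t_0+T$ are $o(1/T)$. Thus, for large $T$, every sign vector has probability at least $(\epsilon+\nu_j/2)2^{-T}$. It follows that $L_T(\rho)\ge\epsilon/2+\nu_j/4$, where $\nu_j=e^{-(\gamma+o(1))\sqrt T}$. Finally, $\gamma$ can be taken arbitrarily close to $\sqrt{2J}$. \ProofEnd

\noindent\textbf{Proof of the Lower Bounds in Theorem~\ref{thm:main}(ii) and (iii).}
Let $0<\delta\le\delta_0:=(\theta-g)/2$. Condition~\eqref{cert} holds with $\lambda_t=-g-\delta$ whenever
\begin{equation}\label{cert3}
m_t\in\{g+2\delta,1\}\qquad\text{and}\qquad\pr(m_t\ne1)\log(1/\delta)<\rho\delta.
\end{equation}
Indeed, its left side then exceeds $\log(1-g-\delta)-\rho\delta$. Since $e^\rho(\theta-g)=1-g$, its right side equals $\log(1-g-e^\rho\delta)\le\log(1-g-\delta)-(e^\rho-1)\delta$.

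For (ii) we have $g=0$. Take $\delta=\delta_0/\sqrt T$ and $s=\rho\delta/(2\log(1/\delta))$. With probability $s$ let the $A_t$ be independent with mean $2\delta$, and otherwise let them all equal $1$. If $\cF_t$ records the history and which case occurred, then~\eqref{cert3} holds. At least three quarters of all sign vectors $a$ satisfy $|\sum_ta_t|\le2\sqrt T$. They form a symmetric set, and on it
\[
\pi(a)\ge s2^{-T}(1-4\delta^2)^{T/2}\Big(\frac{1-2\delta}{1+2\delta}\Big)^{\sqrt T}\ge cs2^{-T}.
\]
Lemma~\ref{lem:adv} gives $L_T(\rho)\ge cs$, as required.

For (iii), call a finite sign sequence \emph{central} if its $j$-th partial sum has absolute value at most $B+gj/2$ for every $j$. Among the sequences of length $T$ with a given total in $\{-1,0,1\}$, the inequality of \citet{hoeffding63} for sampling without replacement bounds the non-central fraction by
\[
\sum_{j\ge1}2\exp\big(-(B-1+gj/2)^2/(2j)\big).
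\]
Fix $B\ge1$ so that this is at most $1/2$. The central sequences with total in $\{-1,0,1\}$ then form a symmetric set $S$ with $|S|\ge c2^T/\sqrt T$.

Declare a point hard with probability $s$. If it is hard and its history is central, let $A_t$ have conditional mean $g+2\delta_t$, where $\delta_t=\delta_0/t^2$. Otherwise let $A_t=1$. A walk with drift at least $g$ stays central for $t-1$ steps with probability at most $Ce^{-ct}$. Hence $\pr(m_t\ne1)\le sCe^{-ct}$, and~\eqref{cert3} holds for all $t$ if $s$ is a small constant. Since $\sum_t\delta_t<\infty$ and $g+2\delta_t\le\theta<1$, every $a\in S$ has
\[
\pi(a)\ge s\prod_t\frac{1+(g+2\delta_t)a_t}2\ge c\,2^{-T}(1-g^2)^{T/2}.
\]
Lemma~\ref{lem:adv} completes the proof. \ProofEnd

\section{Exact Ruleset Selection}\label{sec:exact}

The strategies above use the freedom that Assumption~\ref{asm:weak} leaves to Step~1. We now show that the floor $\epsilon/2$ remains when Step~1 is solved to optimality on an independent sample. We make no such claim for the rates. The candidates will be the rulesets of complexity at most $2$ in the sense of \citet{dggs23}, namely the features, their negations and the constants. Ties are broken by a fixed order.

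\begin{theorem}\label{thm:exact}
Let $\beta=i/k$ with $i,k$ positive integers, and let $0<\rho<\rho_c$, $0<s<\epsilon$ and $T\ge2$. For every large $N$ there is a distribution with at most $T^C\log N$ binary features such that:
\begin{itemize}
\item[(a)] the label always equals the majority of $k$ of the features, and exact solution of Step~1 satisfies Assumption~\ref{asm:weak};
\item[(b)] every $\rho$-method that makes $T$ exact calls to Step~1 on $N$ independent samples outputs, with probability at least $0.99$, an ensemble with test error at least $s/2$.
\end{itemize}
\end{theorem}

For $\beta=1/3$ we can take $k=3$, and the critical radius is $\log3$. At $\rho=0.05$ we have $\epsilon>1/2$, because $\kl(\frac12,\frac23)=\frac12\log\frac98>0.05$. This gives the example mentioned in the introduction.
\vspace{8pt}

\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
The label is a fair sign, and independently the point is \emph{hard} with probability $s$. There are $k$ \emph{useful} features, of which an independent, uniformly random set of exactly $i$ disagree with the label. Their average margin is $\theta$ at every point, which proves (a). There are also $m$ \emph{decoy} features. On a hard point they are independent fair signs, and on any other point they equal the label.

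Fix $s'\in(s,\epsilon)$. With probability $1-o(1)$ at most $s'N$ sample points are hard. Let $E$ be the set of the remaining points, let $I$ be any set of $d$ points with $d$ fixed, and let $\hat s\le s'+o(1)$ be the fraction of hard points outside $I$. For $P\in\ccP(\rho)$, the log-sum inequality on the three sets $I$, $E\setminus I$ and $E^c\setminus I$ gives
\[
\log\frac1{P(I^c)}+\kl\big(\hat s,P(E^c\mid I^c)\big)\le\rho+o(1).
\]
So $P(I^c)\ge e^{-\rho}/2$. Since $\kl(s',1-\theta)>\rho$, the quantity $P(E^c\mid I^c)$ stays a fixed distance below $1-\theta$. Hence there is $\delta\in(0,1)$, independent of $d$, such that for large $N$,
\begin{equation}\label{easy}
P(E\setminus I)\ge\theta P(I^c)+3\delta.
\end{equation}

Set $d=\lceil2\delta^{-2}\log(400kT)\rceil$ and $m=\lceil8\delta^{-2}2^d(d+2)\log N\rceil$. Chernoff's and Hoeffding's inequalities, with a union bound over at most $N^{d+1}$ choices, give the following with probability $1-o(1)$. For every $I$, at least $m2^{-d-1}$ decoys are correct on all of $I$, and their average margin is at least $-\delta$ at every other point. By~\eqref{easy}, for every $P\in\ccP(\rho)$ and every $I$, some decoy therefore has
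\[
\ex_0[pa]\ge P(I)+\theta P(I^c)+2\delta.
\]

Now run the method with the useful features deleted. Its queries are independent of the margins of those features. For each query let $I$ consist of its $d$ heaviest points, so that $\sum_{n\notin I}P_n^2\le1/d$. By Hoeffding's inequality, a given useful feature or its negation has $\ex_0[pa]>P(I)+\theta P(I^c)+\delta$ with probability at most $e^{-d\delta^2/2}$. There are at most $2kT$ such events, of total probability at most $1/200$. If none occurs, restoring the useful features changes no answer of Step~1. The output then depends only on the decoys, so it errs with probability $1/2$ on a fresh hard point. \ProofEnd

\section{Optimal Ensembling Algorithms}\label{sec:algo}

We now prove the upper bounds of Theorem~\ref{thm:main}. We say that a query \emph{forces} an inequality if every answer allowed by Assumption~\ref{asm:weak} satisfies it. Since $1-a\ge0$ and $\ex_0[p(1-a)]\le1-\theta$, a query $p$ with $\nu p\ge\mu$ for a scalar $\nu>0$ forces
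\begin{equation}\label{force}
\ex_0[\mu a]\ge\ex_0\mu-\nu(1-\theta).
\end{equation}
The final threshold is chosen by the randomization of \citet{holenstein05}.

\begin{lemma}\label{lem:round}
Let $M=\sum_tv_ta_t$ with $v\ge0$, and let $\tau>0$. For some threshold, the classifier obtained from $\sum_tv_th_t$ has training error at most $\ex_0(\tau-M)_+/(2\tau)$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:round}.}
With a threshold uniform on $[-\tau,\tau]$, point $n$ is misclassified with probability at most $(\tau-M_n)_+/(2\tau)$, whatever its label. \ProofEnd

The algorithms for $\rho\le\rho_c$ maintain a fractional set $\mu\in[0,1]^N$ of hard points. The key observation is that the less certain $\mu$ is, the less of the radius it uses, and the remainder can be spent to force a positive correlation.

\begin{lemma}\label{lem:mix}
There are constants $c_1,c_2>0$ such that the following hold for $\mu\in[0,1]^N$.
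\begin{itemize}
\item[(a)] If $\rho<\rho_c$ and $\ex_0\mu=\epsilon$, some query forces $\ex_0[\mu a]\ge c_1\ex_0[\mu(1-\mu)]$.
\item[(b)] If $\rho=\rho_c$ and $s:=\ex_0\mu>0$ is small enough, some query forces $\ex_0[\mu a]\ge c_2\,s\log(1/s)\,(s+\ex_0H(\mu))$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:mix}.}
Write $s=\ex_0\mu$ in both cases. By~\eqref{force}, a query with $p\ge(1-q)\mu/s$ and $0<q\le\theta$ forces $\ex_0[\mu a]\ge s(\theta-q)$.

(a) Let $V=\ex_0[\mu(1-\mu)]$ and $p=\frac{1-q}\epsilon\mu+\frac q{1-\epsilon}(1-\mu)$, with $q\in[\theta/2,\theta]$. By~\eqref{ident}, the ratio of the second coefficient to the first is at most $\lambda/(1+\lambda)$. So $-\log p$ has second derivative at least $(1+\lambda)^{-2}$ in $\mu$. Comparing it with its chord on $[0,1]$ gives
\[
-\ex_0\log p\le\kl(\epsilon,1-q)-cV\le\rho+C(\theta-q)-cV.
\]
We may therefore take $\theta-q$ to be a small constant multiple of $V$.

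(b) For $s^2\le\mu\le1$ we have $\log(1+\mu/s)\ge\frac14\log(1/s)(\mu+H(\mu))$. Indeed, the left side is at least $\frac12\log(1/s)\min\{1,\mu/\sqrt s\}$ by concavity, and $\mu+H(\mu)\le\mu\log(e^2/\mu)\le2\min\{1,\mu/\sqrt s\}$ for small $s$. Coordinates below $s^2$ contribute at most $s/2$ to $\ex_0[\mu+H(\mu)]$. Thus
\[
\ex_0\log(1+\mu/s)\ge X:=\tfrac18\log(1/s)\,(s+\ex_0H(\mu)),
\]
and $X\le1$ because $\ex_0H(\mu)\le H(s)$. Take $p=q+(1-q)\mu/s$ with $q=\theta e^{-(1-\theta)X}$. Since $(1-q)/q\ge1-\theta$, concavity of the logarithm gives $-\ex_0\log p\le\log(1/q)-(1-\theta)X=\rho_c$. Moreover $\theta-q\ge\theta(1-\theta)X/2$. \ProofEnd

\subsection{Above the Critical Radius.}

The boost-by-majority algorithm of \citet{freund95} chooses unrestricted pmfs $Q_1,\ldots,Q_T$ with the following guarantee. If each answer has mean margin at least $g$ under $Q_t$, then the majority vote has training error at most $\pr(\mathrm{Bin}(T,\frac{1+g}2)\le T/2)$.
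\vspace{8pt}

\noindent\textbf{Proof of the Upper Bound in Theorem~\ref{thm:main}(iii).}
Query $e^{-\rho}P^0+(1-e^{-\rho})Q_t$. Its density is at least $e^{-\rho}$, so it lies in $\ccP(\rho)$. It forces $\theta\le e^{-\rho}+(1-e^{-\rho})\ex_{Q_t}a_t$, that is, $\ex_{Q_t}a_t\ge g$. The terms of the binomial tail decrease geometrically away from $T/2$, so their sum is $O((1-g^2)^{T/2}/\sqrt T)$. \ProofEnd

\subsection{At the Critical Radius.}

Here we use entropy projections onto the constraints from all earlier rounds, as in the soft-margin boosting of \citet{warmuth07}.
\vspace{8pt}

\noindent\textbf{Proof of the Upper Bound in Theorem~\ref{thm:main}(ii).}
Fix a small $s$, put $u=c_2s\log(1/s)$, and let
\[
\cK_t:=\{\mu\in[0,1]^N\mid\ex_0\mu=s,\ \ \ex_0[\mu a_j]\le0\text{ for }j\le t\}.
\]
While $\cK_t$ is nonempty, let $\mu^t$ maximize $\ex_0H(\mu)$ over it, with value $D_t\in[0,H(s)]$, and make the query of Lemma~\ref{lem:mix}(b) for $\mu^t$.

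Suppose that $\cK_{t+1}$ is nonempty. Since $\mu^{t+1}\in\cK_t$, the Pythagorean inequality for entropy projections \citep{csiszar75} gives $D_t-D_{t+1}\ge\ex_0\kl(\mu^{t+1},\mu^t)$. For $|z|\le1$,
\[
\kl(\mu',\mu)\ge z\mu'-\log(1+\mu(e^z-1))\ge z(\mu'-\mu)-z^2\mu.
\]
Put $B_t=1+D_t/s$ and apply this with $z=-\frac12uB_t\,a_{t+1}$, which is admissible for small $s$. As $\ex_0[(\mu^t-\mu^{t+1})a_{t+1}]\ge usB_t$, we obtain $B_t-B_{t+1}\ge u^2B_t^2/4$. Hence $1/B_{t+1}\ge1/B_t+u^2/4$. Because $B_t\ge1$, the set $\cK_t$ is empty after at most $\lceil4/u^2\rceil$ rounds.

By the minimax theorem, some convex combination $M$ of the $a_j$ then has $\ex_0[\mu M]>0$ for all $\mu\in[0,1]^N$ of mean $s$. Let $\tau$ be an $s$-quantile of $M$, and choose such a $\mu$ equal to $1$ where $M<\tau$ and to $0$ where $M>\tau$. Then $\ex_0(\tau-M)_+=s\tau-\ex_0[\mu M]<s\tau$. So $\tau>0$, and Lemma~\ref{lem:round} gives error at most $s/2$. For $s=C/(\sqrt T\log T)$ with $C$ large, at most $T$ rounds are used. \ProofEnd

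\subsection{Below the Critical Radius.}

We minimize a smoothed soft margin while discounting earlier rulesets, as do \citet{shalev10}. The rate comes from matching the tails of the smoothing to the discount. The estimate for one round is proved in Appendix~\ref{apdx}.

\begin{proposition}\label{prop:step}
Let $\rho<\rho_c$ and $0<J'<J$. There are $\omega_0\in(0,1)$ and functions $\phi_\omega(z)\ge z_+$, defined for $0<\omega\le\omega_0$ and nondecreasing in $\omega$, such that the potential
\[
D_\omega(M):=\min_{\tau\in\Real}\{\ex_0\phi_\omega(\tau-M)-\epsilon\tau\}
\]
has the following properties, uniformly in $\omega$ and $M\in\Real^N$.
\begin{itemize}
\item[(a)] A minimizer $\tau$ satisfies $\epsilon\tau+D_\omega(M)\ge c$.
\item[(b)] Some query forces $D_\omega((1-\omega)M+a)\le(1-\omega)D_\omega(M)+Ce^{-J'/\omega}$.
\end{itemize}
\end{proposition}

For $t\ge1$ let $\omega_t:=\sqrt{J'/(2t)}$, and let $t_0$ be the first index with $\omega_{t_0}\le\omega_0$.\\[4pt]
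\hspace*{0.2in}\textbf{Discounted Ensembling Algorithm.}\\
\hspace*{0.2in}Set $M_{t_0}=0$. For $t=t_0+1,\ldots,T$:\\
\hspace*{0.4in}1. Make the query of Proposition~\ref{prop:step}(b) for $M_{t-1}$ and $\omega_t$, and receive $h_t$.\\
\hspace*{0.4in}2. Set $M_t=(1-\omega_t)M_{t-1}+a_t$.\\
\hspace*{0.2in}Return the ensemble with margin vector proportional to $M_T$, with its best threshold.
\vspace{8pt}

\noindent\textbf{Proof of the Upper Bound in Theorem~\ref{thm:main}(i).}
Put $D_t=D_{\omega_t}(M_t)$. Since $\omega_t$ decreases, Proposition~\ref{prop:step}(b) gives $D_t\le(1-\omega_t)D_{t-1}+Ce^{-\sqrt{2J't}}$. Also $\sum_{j=t+1}^T\omega_j\ge\sqrt{2J'}(\sqrt{T+1}-\sqrt{t+1})$. Unrolling the recursion yields $D_T\le CTe^{-\sqrt{2J'T}}$. By part (a), the minimizing $\tau$ is bounded below by a positive constant for large $T$. Lemma~\ref{lem:round} then bounds the error by
\[
\frac{\epsilon\tau+D_T}{2\tau}\le\frac\epsilon2+CTe^{-\sqrt{2J'T}}.
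\]
As $J'<J$ was arbitrary, this completes the proof of Theorem~\ref{thm:main}. \ProofEnd

\appendix

\section{Theoretical Analysis: One Round of Discounted Ensembling}\label{apdx}

Throughout, $\rho<\rho_c$. We first sharpen Lemma~\ref{lem:mix}(a) for vectors that are close to indicators. Put $\kappa:=\lambda/(1+\lambda)$ and
\[
\Gamma(w):=\begin{cases}w,&0\le w\le\kappa,\\ b+\lambda(1-w+\log w),&\kappa\le w\le1.\end{cases}
\]
This function is concave, $1$-Lipschitz and not affine, with $\Gamma(0)=0$, $\Gamma(1)=b$ and $\Gamma'(1)=0$. Hence, for some $c_3>0$,
\begin{equation}\label{gamma}
\Gamma(w)\ge bw+c_3w(1-w)\qquad\text{and}\qquad\Gamma(w)\ge b-C(1-w)^2.
\end{equation}

\begin{lemma}\label{lem:sharp}
Let $w\in[0,1]^N$, and suppose that $\Delta:=|\ex_0w-\epsilon|+\ex_0\min\{w,1-w\}$ is below a small constant. Then some query forces $\ex_0[wa]\ge\ex_0\Gamma(w)-b\epsilon-C\Delta^2$.
\end{lemma}

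\noindent\textbf{Proof of Lemma~\ref{lem:sharp}.}
For $k\in[\kappa/2,1]$ let $\bar w=\max\{w,k\}$, $\nu=\ex_0\bar w$ and $p=\bar w/\nu$. Rounding $w$ to $\{0,1\}$ shows that
\[
-\ex_0\log p=\log\nu-\ex_0\log\bar w=\log(\epsilon+(1-\epsilon)k)-(1-\epsilon)\log k+O(\Delta).
\]
By~\eqref{ident}, $\nu_0:=\epsilon+(1-\epsilon)\kappa$ equals $\lambda/(\theta+\lambda)$, and $\log\nu_0-(1-\epsilon)\log\kappa=\rho$. The main term has a nonzero derivative at $k=\kappa$. So we can choose $k=\kappa+O(\Delta)$ with $-\ex_0\log p=\rho$.

The function $f(u)=(1+\lambda)u-\lambda\log u$ has $f'(\kappa)=0$, and $\Gamma(w)=b+\lambda+w-f(\max\{w,\kappa\})$. The numbers $\bar w$ and $\max\{w,\kappa\}$ either coincide or both lie between $k$ and $\kappa$. Therefore $\Gamma(w)=b+\lambda+w-f(\bar w)+O(\Delta^2)$. Using $\log\nu\le\log\nu_0+\nu/\nu_0-1$, we find
\[
\ex_0f(\bar w)=(1+\lambda)\nu-\lambda(\log\nu-\rho)\ge(1-\theta)\nu+\lambda+(1-\epsilon)b.
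\]
Thus $\ex_0\Gamma(w)-b\epsilon\le\ex_0w-\nu(1-\theta)+O(\Delta^2)$, and~\eqref{force} applies. \ProofEnd

\noindent\textbf{Proof of Proposition~\ref{prop:step}.}
\emph{The potential.} Fix $\eta\in(0,b/2)$ with $\int_\eta^{b-\eta}Y^{-1}\ge J'$. Let $r(y)=Y^{-1}(b-\eta-y)$ on $[0,b-2\eta]$, extended continuously by constants on both sides. It is positive, nonincreasing and uniformly continuous. Let $r_1=2J/(1-b)$, and fix $0<r_0<\min\{1,r_1,Y^{-1}(\eta)\}$ that is small compared with $c_1$ and $c_3$.

We will choose $Z>3$ large and then $\omega_0<1/Z$ small. Constants below do not depend on $Z$ or $\omega$, and $o(1)$ refers to $\omega\to0$ with $Z$ fixed. Define
\[
\phi^0(z)=\frac{\log(1+e^{r_0z})}{r_0},\qquad
\phi^-(z)=\zeta e^{r_1(z+Z)},\qquad
\phi^+(z)=z+\zeta\exp\Big(-\int_0^{z-Z}r(\omega u)\,du\Big),
\]
where $\zeta:=\phi^0(-Z)$ tends to $0$ as $Z$ grows. Let $\phi=\phi_\omega$ equal $\phi^-$ on $(-\infty,-Z]$, $\phi^0$ on $[-Z,Z]$ and $\phi^+$ on $[Z,\infty)$. It is continuous in $z$ and nondecreasing in $\omega$.

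The remainder $R(z):=\phi(z)-z_+$ is positive and decreases away from $0$. Its logarithmic rate of decrease lies in $[r_0/2,r_0]$ on the middle piece, and is bounded and larger than $r_0$ on the outer pieces. This has three consequences. First, $\phi\le\phi^0$ everywhere, $\phi\le\phi^+$ on $[0,\infty)$, and $\phi\le\phi^-$ on $(-\infty,0]$. Second, $\phi'$ jumps downward at $\pm Z$. Third, elsewhere $\phi'\in(0,1)$ and
\begin{equation}\label{comp}
cR\le\phi'(1-\phi')\le CR,\qquad\phi\ge c\phi'.
\end{equation}

The minimum defining $D_\omega(M)$ is attained, since $\phi\ge z_+$ and $0<\epsilon<1$. Let $\tau$ be a minimizer and $z=\tau-M$. No coordinate of $z$ equals $\pm Z$, because the derivative cannot jump downward at a minimum. So $\mu:=\phi'(z)$ has mean $\epsilon$, and (a) follows from~\eqref{comp}.

For (b), put $z'=(1-\omega)z+b$. Using the value $(1-\omega)\tau+b$ in the new potential gives
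\begin{equation}\label{change}
D_\omega((1-\omega)M+a)-(1-\omega)D_\omega(M)\le\ex_0U-b\epsilon,\qquad U:=\phi(z'-a)-(1-\omega)\phi(z).
\end{equation}

\emph{A pointwise estimate.} Write $\chi=e^{-J'/\omega}$. We claim that for each coordinate there is $w\in[0,1]$, not depending on $a$, with
\begin{equation}\label{point}
|w-\mu|\le CR(z)\qquad\text{and}\qquad U\le\Gamma(w)-wa-cR(z)+C\chi\quad\text{for }a=\pm1.
\end{equation}
Consider the interval $\big[-Z-\frac{1-b}{2\omega},\,Z+\frac{b-2\eta}\omega\big]$. At its endpoints $R\le\zeta\chi$, by the choice of $r_1$ and $\eta$. The map $z\mapsto z'$ is increasing and moves each point of the interval by at most $2$. So if $z$ lies outside the interval, then $z'-a$ has the sign of $z$, and both $R(z)$ and $R(z'-a)$ are at most $C\chi$. In that case~\eqref{point} holds with $w=1$ for $z>0$ and $w=0$ for $z<0$.

For $z$ inside the interval, let $\phi^\ast$ be the piece that defines $\phi(z)$, and set
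\[
w=\tfrac12\big(\phi^\ast(z'+1)-\phi^\ast(z'-1)\big),\qquad\bar\phi=\tfrac12\big(\phi^\ast(z'+1)+\phi^\ast(z'-1)\big).
\]
Then $\phi(z'-a)\le\phi^\ast(z'-a)=\bar\phi-wa$. Since $|z'\pm1-z|\le3$ and the logarithmic rates are bounded, we have $|w-\mu|\le CR(z)$, and $w\in[0,1]$ for large $Z$. It remains to show that
\begin{equation}\label{super}
\bar\phi-\Gamma(w)\le(1-\omega)\phi(z)-cR(z).
\end{equation}

If $|z|<Z$, put $v=\mu(1-\mu)$. Within distance $3$ of $z$, the second derivative of $\phi^0$ is at most $e^3r_0v$. Hence $w=\mu+O(r_0v)$ and $\bar\phi=\phi(z)+\mu b+O(r_0v)+o(1)$, with absolute constants in $O(\cdot)$. By~\eqref{gamma} and the choice of $r_0$, the left side of~\eqref{super} is at most $\phi(z)-c_3v/2+o(1)$. Here $v\ge cR(z)\ge c\zeta$ and $\omega\phi(z)=o(1)$, so~\eqref{super} holds for small $\omega$.

If $z>Z$, let $r=r(\omega(z-Z))$, so that $\log\cosh r=r(b-\eta-\omega(z-Z))$. By uniform continuity,
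\[
\bar\phi=z'+R(z)\big(e^{-r(b-\omega z)}\cosh r+o(1)\big)=z'+R(z)\big(e^{-r\eta}+o(1)\big).
\]
Also $1-w\le CR(z)\le C\zeta$, so~\eqref{gamma} gives $\Gamma(w)\ge b-C\zeta R(z)$. Since $z'-b=(1-\omega)z$ and $r\ge Y^{-1}(\eta)$, inequality~\eqref{super} holds for large $Z$ and small $\omega$.

If $z<-Z$, then $w\le C\zeta\le\kappa$, so $\Gamma(w)=w$. For small $\omega$, the left side of~\eqref{super} is then
\[
\phi^-(z'-1)=R(z)e^{r_1(b-1-\omega z)}\le R(z)e^{-r_1(1-b)/4}.
\]
This gives~\eqref{super}, because $\phi(z)=R(z)$. The claim is proved.

\emph{Choosing the query.} By~\eqref{comp} and~\eqref{point}, the vector $w$ has $\Delta\le C\ex_0R(z)$. If $\ex_0R(z)\le c_4$, for a small constant $c_4$ independent of $Z$, make the query of Lemma~\ref{lem:sharp}. It forces
\[
\ex_0U-b\epsilon\le C(\ex_0R(z))^2-c\,\ex_0R(z)+C\chi\le C\chi.
\]
If $\ex_0R(z)>c_4$, make the query of Lemma~\ref{lem:mix}(a) for $\mu$. Now $V:=\ex_0[\mu(1-\mu)]\ge cc_4$, and every coordinate satisfies
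\[
U\le\mu(b-a)+\tfrac12c_1\mu(1-\mu)+C\zeta+o(1).
\]
For $|z|<Z$ this follows from $\phi\le\phi^0$ and the bound on the second derivative above. For $|z|>Z$ it holds because $z'-a$ has the sign of $z$ and absolute value at least $Z-3$, while $\mu$ is within $C\zeta$ of the indicator of $z>0$. Hence the query forces
\[
\ex_0U-b\epsilon\le-\tfrac12c_1V+C\zeta+o(1)\le0
\]
for large $Z$ and small $\omega$. In both cases~\eqref{change} gives (b). \ProofEnd

\end{document}
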